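# CALM: Experimental Design for Single-Trajectory Identification under Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a linear system with multiplicative noise can be identified from one trajectory. Existing finite-sample guarantees either require resets or are not known to shrink with time. We first show that resets are unnecessary: with inputs scaled to the state, the nominal matrices and the noise covariance can be estimated at rate $T^{-1/2}$ without any stability assumption. We then consider inputs of norm at most $U$ and nondegenerate Gaussian noise. Our algorithm, CALM (**C**ontrol-**A**ided **L**earning under **M**ultiplicative noise), has error of order $\min\{T,\ell(T)U^{\alpha}\}^{-1/2}$. Here $\ell(T)$ is $T$, $\sqrt T$ or $1$ according as the open-loop Lyapunov exponent is negative, zero or positive, and $\alpha$ is the supremum of the moment orders that feedback can stabilize. We prove a lower bound for every such system. It matches up to constants when $\alpha>0$, and up to an arbitrarily small power of $U$ when $\alpha=0$.

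## 1 INTRODUCTION

Noise that grows with the state and the input arises in networked control, robotics and power systems. The standard model is
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m,\tag{1}$$
where the triples $(A_t,B_t,w_t)$ are i.i.d. and unobserved. Controller design needs both the mean and the covariance of $(A_t,B_t)$. These must often be learned from a single run.

For additive noise, single-trajectory identification is well understood (Simchowitz et al., 2018; Sarkar and Rakhlin, 2019). A larger state improves the signal-to-noise ratio, so good inputs amplify the state (Wagenmaker and Jamieson, 2020). In (1), the noise variance is quadratic in the state. A large state therefore drowns out the input, and even a stable system can have infinite stationary variance.

Two works are closest to ours. Xing et al. (2022) obtain vanishing error bounds from many independent short trajectories. Di and Lamperski (2021) give confidence sets from one trajectory, but Xing et al. point out that it is unclear whether these shrink to zero. This leaves the following question:

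> **When, and at what rate, can a system with multiplicative noise be identified from a single trajectory?**

We make three contributions.

**1.** We obtain the rate $T^{-1/2}$ from one trajectory under four moments and a controllability condition (Theorem 1). The system may be explosive, and the noise may be degenerate.

**2.** For inputs bounded by $U$ and nondegenerate Gaussian noise, CALM attains the following errors without knowing the system (Theorem 2). Here $\gamma$ is the open-loop Lyapunov exponent.

| | $\gamma<0$ | $\gamma=0$ | $\gamma>0$ |
|---|---|---|---|
| Fixed $U$ | $T^{-1/2}$ | $T^{-1/4}$ | $1$ |
| General $U$ | $T^{-1/2}$ | $T^{-1/2}+T^{-1/4}U^{-\alpha/2}$ | $T^{-1/2}+U^{-\alpha/2}$ |

**3.** We show that no policy improves these exponents (Theorem 3). Feedback gives an exponential saving. If $\gamma>0$ and $\alpha>0$, accuracy $\epsilon$ requires amplitude $\Theta(\epsilon^{-2/\alpha})$ with feedback and $\exp(\Omega(\epsilon^{-2}))$ without it.

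Appendix A.1 discusses further related work.

## 2 PRELIMINARIES

Write $\Theta_t=[A_t\ B_t\ w_t]$, $v_t=(x_t,u_t)$ and $z_t=(x_t,u_t,1)$, so that $x_{t+1}=\Theta_tz_t$. The system starts at $x_0=0$ and runs for $T$ rounds. The learner chooses each input using the states observed so far and its own randomness. An input bound means $|u_t|\le U$, where $U\ge1$.

The target $\vartheta$ is the pair of linear maps
$$v\mapsto\mathbb E\big[[A\ B]v\big],\qquad vv^\top\mapsto\mathbb E\big[[A\ B]vv^\top[A\ B]^\top\big].$$
It determines the nominal matrices and the identifiable part of their covariance.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Constants $c,C>0$ may depend on the law of $\Theta$, but never on $T$ or $U$. Constants $c_\delta,C_\delta$ may also depend on a failure probability $\delta$.

The rates involve two exponents.

- The *Lyapunov exponent* is $\gamma=\lim_t t^{-1}\mathbb E\log\|A_t\cdots A_1\|$.
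- The *stabilizable moment* $\alpha$ is defined on the system with $w_t=0$ and no input bound. It is the supremum of the $p>0$ for which some policy gives $\mathbb E|x_t|^p\to0$ from every initial state. If there is no such $p$, then $\alpha=0$.

Define
$$\ell(T)=\begin{cases}T&\gamma<0,\\ \sqrt T&\gamma=0,\\ 1&\gamma>0,\end{cases}\qquad D(T)=\frac T{\ell(T)},\qquad N=\min\{T,\ell(T)U^\alpha\}.$$

**Assumption 1.** $\mathbb E\|\Theta\|^4<\infty$. For some known $k$, the matrix
$$Q=[B_{k-1},\ A_{k-1}B_{k-2},\ \dots,\ A_{k-1}\cdots A_1B_0]$$
has the following property: the only symmetric $M$ with $Q^\top MQ=0$ almost surely is $M=0$.

This holds if the second-moment dynamics are controllable. If it fails for every $k$ and $w_t=0$, all states reachable from rest lie on a fixed quadric. The second-moment regression is then singular even with resets.

**Assumption 2.** $\Theta$ is Gaussian, and $\operatorname{Cov}(\Theta z)\succeq\sigma^2|z|^2I$ for all $z\in\mathbb R^{n+m+1}$ and some unknown $\sigma>0$.

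Assumption 2 implies Assumption 1 with $k=1$. Theorem 1 uses only Assumption 1. All other results about the system use Assumption 2.

## 3 OPTIMAL DESIGN FOR IDENTIFICATION

We first explain why the learner should stabilize the system. We then define the estimator and analyze an oracle that knows the best feedback.

**Motivating Example.** Let $n=m=1$, with independent $A_t\sim\mathcal N(2,\frac15)$, $B_t\sim\mathcal N(2,1)$ and $w_t\sim\mathcal N(0,1)$. Then $\gamma>0$. Without feedback, the state passes $U$ after about $\log U$ rounds, and the input becomes invisible.

The feedback $u=-\frac45x$ minimizes $\mathbb E(A+Bu/x)^2$, and the minimum is exactly one. Hence $\alpha=2$. This feedback delays the escape for about $U^2$ rounds. Our results show that the best error is of order $1/U$, however long the experiment lasts.

**The estimator.** Each retained round has a regressor $r_t\in\{v_t,z_t\}$ and a scale $\omega_t\ge|r_t|$. Let $a^{\otimes1}=a$, and let $a^{\otimes2}=aa^\top$, viewed as a vector in the space of symmetric matrices. For $i=1,2$, compute the weighted least squares estimate
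$$\phi_t=(r_t/\omega_t)^{\otimes i},\quad y_t=(x_{t+1}/\omega_t)^{\otimes i},\quad \widehat W=\Big(\sum_ty_t\phi_t^\top\Big)\Big(I+\sum_t\phi_t\phi_t^\top\Big)^{-1}.\tag{2}$$
The estimate $\widehat\vartheta$ consists of these two maps, restricted to the $(x,u)$ coordinates.

**Theorem 1 (Identification without resets).** *Let Assumption 1 hold. Cut time into blocks of $k+1$ rounds and retain the last round of each block. Let $\xi_t$ be i.i.d. uniform on the unit ball. In each of the following cases, $|\widehat\vartheta-\vartheta|\le C_\delta/\sqrt T$ with probability at least $1-\delta$.*

*(a) $\gamma$ is arbitrary. If block $j$ starts at $x$, put $s_j=\max\{|x|,\sqrt j\}$ and use $u_t=s_j\xi_t$, $r_t=v_t$, $\omega_t=s_j+|v_t|$.*

*(b) $\gamma<0$, and $u_t=\xi_t$, $r_t=z_t$, $\omega_t=|z_t|$.*

**Proof (Overview).** The weights give bounded features and noise of bounded variance. A block excites every feature direction if its inputs are comparable to its initial state. This holds for every block in (a) and for most blocks in (b). See Appendix A.3. ∎

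The inputs in (a) can grow exponentially. Under an input bound, we instead collect data while the state is small. From some fixed time $t_0\ge1$ on, whenever $|x_t|\le1$, we play $u_t=\xi_t$ and retain the round with $r_t=z_t$ and $\omega_t=|z_t|$. We call such a round a *probe*.

**Proposition 1.** *Let the inputs at other rounds be arbitrary, and fix an integer $J\ge0$. With probability at least $1-\delta$, at all times when at least $J$ probes have been recorded, $|\widehat\vartheta-\vartheta|\le C_\delta/\sqrt{1+J}$.*

The proof is in Appendix A.4. The design problem is thus to obtain many probes.

### 3.1 Computation of the optimal feedback

A candidate value $\vartheta'$ of the target assigns a mean and a covariance to each $v=(x,u)$. We call it *admissible* if this covariance is positive definite for all $v\ne0$. In that case, let $Y_v$ be Gaussian with these moments. The admissible models form an open set containing $\vartheta$. Consider the Bellman equation
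$$\lambda_ph_p(x)=\min_u\mathbb E\,h_p(Y_{(x,u)})=\mathbb E\,h_p(Y_{(x,K_p(x))}).\tag{3}$$

**Proposition 2.** *For each admissible model and each $p>0$, equation (3) has a solution with $h_p$ continuous, positive away from zero and positively homogeneous of degree $p$. The value $\lambda_p$ is unique and tends to infinity with $p$.*

*There are $\bar p>\max\{1,\alpha\}$ and a neighborhood of $\vartheta$ on which $\lambda_p>1$ for all $p\ge\bar p$. On this neighborhood, the following hold uniformly in $p\le\bar p$.*

*(a) $c|x|^p\le h_p(x)\le C|x|^p$ and $|K_p(x)|\le C^{1/p}|x|$.*

*(b) If $(\lambda,h,K)$ solves (3) for $\vartheta'$, then*
$$\mathbb E_{\vartheta''}h(Y_{(x,K(x))})\le(\lambda+C|\vartheta'-\vartheta''|)\,h(x).$$
*Moreover, $\lambda_p$ is $C$-Lipschitz in the model.*

*(c) For the true model, $\lambda_p\ge1$ when $p\ge\alpha$. If $\alpha>0$, then $\lambda_p\le1-c(\alpha-p)$ for $p\in[\alpha/2,\alpha]$.*

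The proof is in Appendix A.5.

### 3.2 Oracle Error

Given a feedback $K$, the policy $\pi(K)$ probes when $|x|\le1$. At other states it plays $K(x)$ if $|K(x)|\le U$, and zero otherwise.

Suppose $\alpha>0$ and $p\in[\alpha/2,\bar p]$. We call $K$ *$p$-certified* if there is a $p$-homogeneous $h$ such that $(h,K)$ satisfies the bounds of Proposition 2(a) and, under the true model,
$$\mathbb E\,h(Y_{(x,K(x))})\le h(x)\quad\text{for all }x.$$

**Proposition 3 (Number of probes).** *Start from $x$. The probability of fewer than $J$ visits to the unit ball in $S$ rounds is at most $(\bar m(x)+Jg)/S$, with the following values.*

*(a) For any policy with $|u_t|\le U_0$, and with $C$ depending on $U_0$,*
$$\bar m(x)=CD(S)\log(2+|x|),\qquad g=CD(S).$$

*(b) For $\pi(K)$ with a $p$-certified $K$,*
$$\bar m(x)=C\log(2+|x|)+C\big(D(S)+\log U\big)\Big(\frac{1+|x|}U\Big)^p,\qquad g=C\big(1+D(S)U^{-p}\big).$$

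**Proof (Overview).** An excursion from the unit ball reaches level $U$ with probability $O(U^{-p})$. Above that level, $\log|x_t|$ behaves like a random walk with drift $\gamma$. Its return time, truncated at $S$, has mean $O(D(S))$. See Appendix B. ∎

When $\alpha>0$, the oracle plays $\pi(K_\alpha)$. Taking $S=T$ gives $g\le CT/N$. By Proposition 1, its error is of order $N^{-1/2}$.

**Connection to prior work.** For a fixed linear feedback, the moment order at which stability is lost is the tail exponent of Kesten (1973). It also governs first passage times (Collamore and Mentemeier, 2018). Ranade and Sahai (2019) study which moments feedback can stabilize in scalar systems. Here that threshold determines a statistical rate.

## 4 CALM AND ERROR ANALYSIS

### 4.1 Details of Algorithm CALM

The learner must find a good feedback before the state escapes. A fixed error in the moment order would cost a power of $U$. CALM therefore uses a crude feedback to buy time, and then uses that time to bring this error down to $O(1/\log U)$.

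The routine $\mathrm{Design}(\widehat\vartheta,\epsilon)$ first rounds $\widehat\vartheta$ to a grid of mesh $\epsilon^2$, which avoids questions of measurable selection. It then finds the largest $p\in\{\epsilon,2\epsilon,\dots\}$ with $\lambda_p\le1-\epsilon$ for the rounded model, and returns that model's $K_p$. It returns zero if the model is inadmissible or no such $p$ exists.

**Algorithm 1: CALM**

1. **Input:** $T$ and $U$. Replace $U$ by $\min\{U,\exp(T^{1/5})\}$, and set $L=1+\log U$.
2. **Pilot:** Run $\lceil\sqrt L\rceil$ blocks of Theorem 1(a) with $k=1$, clipping inputs to norm $U$. Compute $\widehat\vartheta_1$ and set $K^{(1)}=\mathrm{Design}(\widehat\vartheta_1,L^{-1/5})$.
3. **Refinement:** Follow $\pi(K^{(1)})$ until $\lceil L^3\rceil$ probes are recorded. Compute $\widehat\vartheta_2$ from them and set $K^{(2)}=\mathrm{Design}(\widehat\vartheta_2,1/L)$.
4. **Collection:** Follow $\pi(K^{(2)})$.
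5. **Output:** At time $T$, whatever the phase, stop and return the estimate from all probes.

### 4.2 Error Analysis of CALM

**Theorem 2 (Error of CALM).** *Under Assumption 2, for all $T,U\ge1$, with probability at least $1-\delta$,*
$$|\widehat\vartheta-\vartheta|\le\frac{C_\delta}{\sqrt{\min\{T,\ell(T)U^\alpha\}}}.$$

**Discussion of the error.** CALM knows neither $\gamma$ nor $\alpha$, and the bound has no logarithmic factors. When $\alpha>0$, it reaches the rate $T^{-1/2}$ at amplitude $T^{1/\alpha}$ if $\gamma>0$, and at amplitude $T^{1/(2\alpha)}$ if $\gamma=0$.

**Proof of Theorem 2.**

**Step 1 (Reduction to counting probes).** Line 1 changes $N$ by at most a constant factor, so we work with the reduced $U$. By Proposition 1, it suffices to obtain $J=\lfloor c_\delta N\rfloor$ probes with probability $1-O(\delta)$. We first choose a large $U_0=U_0(\delta)$, and then a small $c_\delta$. Since $J=0$ for $N<1/c_\delta$, we may assume that $N$, and hence $T$, exceeds any given constant.

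Suppose $U\le U_0$. The pilot has bounded length, and with probability $1-\delta$ it ends with $|x|\le C_\delta$. Proposition 3(a) with $S=\lfloor T/2\rfloor$ bounds the failure probability by $C_\delta(1+J)/\ell(T)$. This is at most $\delta$, because $\ell(T)\ge NU_0^{-\alpha}$. From now on, $U>U_0$.

**Step 2 (Accuracy of the design).** Suppose $\epsilon\le c$ and $|\widehat\vartheta-\vartheta|\le c\epsilon$, with $c$ small. We apply Proposition 2(b) and (c).

If $\alpha=0$, every estimated $\lambda_p$ exceeds $1-\epsilon$, so Design returns zero.

If $\alpha>0$, take a large constant $C_1$. A grid point in $[\alpha-(C_1+1)\epsilon,\alpha-C_1\epsilon]$ then has estimated $\lambda_p\le1-\epsilon$. Hence the selected order satisfies $\alpha-C\epsilon\le p\le\bar p$. The margin $\epsilon$ absorbs the model error in Proposition 2(b), so the returned feedback is $p$-certified.

**Step 3 (The two estimates).** During the pilot, all scales and state norms are at most $\prod_t3(1+\|\Theta_t\|)$, where the product has $O(\sqrt L)$ factors. With probability $1-\delta$, no clipping occurs and the final state satisfies
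$$\log(2+|x|)\le C_\delta\sqrt L.\tag{4}$$
By Theorem 1(a) and Proposition 1, with probability $1-O(\delta)$,
$$|\widehat\vartheta_1-\vartheta|\le C_\delta L^{-1/4},\qquad|\widehat\vartheta_2-\vartheta|\le C_\delta L^{-3/2},$$
the second bound applying if $\widehat\vartheta_2$ is computed. For large $U_0$, Step 2 therefore applies to both calls of Design.

**Step 4 (The case $\alpha=0$).** Here $N=\ell(T)$. Since $N$ is large, $\ell(T)\ge\sqrt T$. On the events above, the trajectory after the pilot coincides with that of $\pi(0)$, whose inputs have norm at most one. By (4) and Proposition 3(a), that policy fails with probability at most $C(C_\delta\sqrt L+J)/\ell(T)$. This is at most $\delta$, because $L\le1+T^{1/5}$.

**Step 5 (The case $\alpha>0$).** Apply Proposition 3(b) to the refinement phase, with $S=\lceil L^4\rceil$. We have $D(S)\le S$ and $p\ge\alpha/2$, so (4) gives $\bar m(x)\le C_\delta\sqrt L$ and $g\le C$. Except with probability $C_\delta/L\le\delta$, this phase ends within $S$ rounds. Since $S=O(T^{4/5})$, at least $T/2$ rounds remain.

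In the collection phase, $p\ge\alpha-C/L$, so $U^{-p}\le CU^{-\alpha}$. With $S=\lfloor T/2\rfloor$, we obtain
$$g\le CT/N,\qquad\bar m(x)\le C(1+|x|)^{\bar p}\,T/N.$$
This phase starts immediately after a probe, so $\mathbb E(1+|x|)^{\bar p}\le C$. Its failure probability is at most $C(1+J)/N\le\delta$. Rescaling $\delta$ completes the proof. ∎

### 4.3 Lower Bound

The next result holds even if the learner knows everything except the mean of $B_t$.

**Theorem 3 (Lower Bound).** *Fix a system satisfying Assumption 2, and fix $p>0$ with $p\ge\alpha$. Put $N_p=\min\{T,\ell(T)U^p\}$. There is $c>0$ such that the following holds for all $T$ and $U$.*

*Let $\Xi$ be any matrix with $|\Xi|=2c/\sqrt{N_p}$. For every policy with $|u_t|\le U$, every estimator has error at least $c/\sqrt{N_p}$ with probability at least $1/3$, either on the given system or on the system with $B_t$ replaced by $B_t+\Xi$.*

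*If $\gamma>0$ and the inputs are chosen before the experiment, $N_p$ may be replaced by $1+\log U$.*

**Proof (Overview).** A round carries information of order at most $\min\{1,U^2/|x_t|^2\}$ about $\Xi$. Since $\lambda_p\ge1$, no policy keeps the state below level $U$ for more than $O(U^p)$ rounds on average. The state returns to that level only $O(\ell(T))$ times on average. See Appendix C. ∎

For $\alpha>0$, taking $p=\alpha$ matches Theorem 2. The alternative system does not have a worse rate of its own. It has the same $\gamma$, and by Proposition 2 its stabilizable moment is at least $\alpha-C|\Xi|$. Its value of $N$ is therefore at least $N^{1-C|\Xi|}\ge cN$.

## 5 CONCLUSIONS AND FUTURE DIRECTIONS

With unrestricted inputs, one trajectory identifies a system with multiplicative noise at rate $T^{-1/2}$. With bounded inputs, the rate is set by the open-loop Lyapunov exponent and the stabilizable moment.

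Several questions remain. Our constants depend on the system, and we do not track their dependence on dimension. Under an input bound, the case $\alpha=0$ is settled only up to an arbitrarily small power of $U$. Theorems 2 and 3 require nondegenerate Gaussian noise. We also do not give a polynomial-time method for solving (3).

## A APPENDIX

### A.1 Related Works and Motivations

Without inputs, (1) is a random coefficient autoregression. Nicholls and Quinn (1982) develop its stationary asymptotic theory, including regression for second moments. Weights like those in (2) appear in Schick (1996). For nonstationary scalar models, Berkes et al. (2009) show that the coefficient's mean and variance remain estimable, while quasi-likelihood fails for the additive variance. Sattar et al. (2022) treat bilinear systems, where the multipliers are observed. Yang and Shin (2026) treat heavy-tailed disturbances.

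Null recurrence at $\gamma=0$ is studied by Babillot et al. (1997). The use of return counts as a sample size is familiar from Karlsen and Tjøstheim (2001). Mukherjee et al. (2024) estimate a quadratic variance function in a pilot phase and insert it into an oracle design for linear bandits; CALM uses this plug-in technique. Equation (3) is a risk-sensitive Bellman equation (Anantharam and Borkar, 2017). Our return-time estimates use the Lyapunov function method presented by Menshikov et al. (2016).

### A.2 Probability Tools

The first lemma is a form of the Hájek–Rényi inequality.

**Lemma 1.** *Let $I_t\in\{0,1\}$ and vectors $Z_t$ be adapted to $(\mathcal F_t)$, and put $N_t=\sum_{s\le t}I_s$. Suppose that*
$$\mathbb E[I_tZ_t\mid\mathcal F_{t-1}]=0,\qquad\mathbb E[I_t|Z_t|^2\mid\mathcal F_{t-1}]\le\nu^2\,\mathbb E[I_t\mid\mathcal F_{t-1}].$$
*Then for each integer $J\ge1$, with probability at least $1-\delta$,*
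$$\Big|\sum_{s\le t}I_sZ_s\Big|\le\nu\sqrt{8/(\delta J)}\,\max\{J,N_t\}\quad\text{for all }t.$$

*Proof.* The weights $a_s=\max\{J,N_{s-1}+1\}$ are predictable and nondecreasing. The martingale $M_t=\sum_{s\le t}I_sZ_s/a_s$ satisfies
$$\mathbb E|M_t|^2\le\nu^2\sum_{j\ge1}\max\{J,j\}^{-2}\le2\nu^2/J.$$
Summation by parts, up to the last $s\le t$ with $I_s=1$, bounds the sum by $2\max\{J,N_t\}\sup_s|M_s|$. Now apply Doob's inequality. ∎

**A strict Jensen inequality.** If $X\ge0$, $\mathbb EX\le1$ and $0<\beta<1$, then
$$\mathbb EX^\beta\le1-\tfrac18\beta(1-\beta)\,\mathbb P(X\le\tfrac12).\tag{5}$$
This follows from Taylor's formula at $1$, since $|(s^\beta)''|\ge\beta(1-\beta)$ on $(0,1]$.

**Gaussian bounds.** Write $Y_z=\Theta z$, and let $x'$ denote the next state. For $|z|\in[\frac12,2]$, the mean of $Y_z$ is bounded and its covariance lies between $cI$ and $CI$. Its density $q_z$ therefore satisfies
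$$ce^{-C|y|^2}\le q_z(y)\le Ce^{-c|y|^2},\qquad|\nabla_zq_z(y)|\le Ce^{-c|y|^2}.\tag{6}$$
The same bounds hold for $Y_v$, uniformly over a small ball of models around $\vartheta$, and for the gradient with respect to the model.

**Lemma 2 (Large states).** *There is a bounded function $\chi$ on the sphere with the following property. Put*
$$V(x)=\log(|x|/U)+\chi(x/|x|),\qquad\Delta=V(x')-V(x).$$
*If $|u|\le U$ and $V=V(x)$ exceeds a constant, then*
$$|\mathbb E\Delta-\gamma|\le Ce^{-V},\quad\mathbb Ee^{|\Delta|/2}\le C,\quad\mathbb P(\Delta\ge1)\ge c,\quad\mathbb E[V(x')^-]\le Ce^{-V}.$$

*Proof.* By (6), the kernel $P$ of the chain $\theta\mapsto A\theta/|A\theta|$ satisfies Doeblin's condition, and $f(\theta)=\mathbb E\log|A\theta|$ is bounded. Let $\bar f$ be its stationary mean. Then $\chi=\sum_{t\ge0}(P^tf-\bar f)$ is bounded and satisfies $f+P\chi=\bar f+\chi$.

It follows that $\log|A_t\cdots A_1\theta|$ equals $t\bar f$ plus a martingale of variance $O(t)$ plus a bounded term. Taking the maximum over basis vectors $\theta$ shows that $\bar f=\gamma$.

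We have $\Delta=\log|Y|+\chi(Y/|Y|)-\chi(x/|x|)$ with $Y=Y_{z/|x|}$. The point $z/|x|$ is within $Ce^{-V}$ of $(x/|x|,0,0)$, where this expression has mean $\gamma$. The first three claims now follow from (6). The density bound also gives $\mathbb P(\Delta\le-s)\le Ce^{-s}$. Integrating over $s\ge V$ gives the last claim. ∎

Below, $v_0$ is a sufficiently large constant, independent of $T$ and $U$. We put $R=\exp(v_0+\|\chi\|_\infty)$, so that $|x|\ge RU$ implies $V(x)\ge v_0$. We set $V(0)=-\infty$.

**Lemma 3 (Homogeneous functions).** *Let $h$ be $p$-homogeneous with $c|x|^p\le h(x)\le C|x|^p$, where $p\le\bar p$ is bounded away from zero. Put $\beta=1-1/(2\bar p)$, so that $\beta p\ge p-\frac12$. For $|x|\ge1$ and any $u$, the mean $\mu=\mathbb Eh(x')$ satisfies*
$$\mu=\big(1+O(1/|x|)\big)\,\mathbb Eh(Y_{(x,u)}),\qquad\mathbb Eh(x')^\beta\le(1-c)\mu^\beta.$$

*Proof.* By scaling and (6), both $\mu$ and $\mathbb Eh(Y_{(x,u)})$ are of order $|z|^p$, and they differ by at most $C|z|^{p-1}$. Also $\mathbb P(h(x')\le\mu/2)\ge c$. Apply (5) to $h(x')/\mu$. ∎

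### A.3 Proof of Theorem 1

Fix $i\in\{1,2\}$, and index the $J=\lfloor T/(k+1)\rfloor$ samples by block. Write $y_j=W\phi_j+\eta_j+b_j$, where $W$ is the true moment map.

In (b), take $b_j=0$. In (a), take $b_j=y_j-([A_t\ B_t]v_t/\omega_t)^{\otimes i}$, so that $\mathbb E|b_j|\le C/\sqrt j$. In both cases, $\eta_j$ is centered and has bounded second moment given the history through $(x_t,u_t)$. We have
$$\widehat W-W=\Big(\sum_j(\eta_j+b_j)\phi_j^\top-W\Big)\Big(I+\sum_j\phi_j\phi_j^\top\Big)^{-1}.\tag{7}$$

Let $G_j$ be the mean of $\phi_j\phi_j^\top$ given the history at the start of block $j$. Since $|\phi_j|\le1$, Lemma 1 and Markov's inequality give two bounds with probability $1-O(\delta)$. The first factor in (7) has norm at most $C_\delta\sqrt{1+J}$, and $|\sum_j(\phi_j\phi_j^\top-G_j)|\le C_\delta\sqrt J$.

It remains to show $\sum_jG_j\succeq c_\delta JI$. This proves the theorem for large $J$, and the identity matrix in (7) covers bounded $J$. It suffices to treat $i=2$, because $\langle a,r/\omega\rangle^2\ge\langle a,r/\omega\rangle^4$ for unit vectors $a$.

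Put $\bar Q=\operatorname{diag}(Q,I_m)$. We claim that $\bar Q^\top M\bar Q=0$ almost surely forces a symmetric $M$ to vanish. Indeed, it gives $M_{uu}=0$, $Q^\top M_{xx}Q=0$ and $Q^\top M_{xu}=0$. Now apply Assumption 1 to $M_{xx}$ and to $M_{xu}M_{xu}^\top$.

*(a)* Stack the block's vectors $\xi_t$ into $\xi$. At the retained round, $v/s_j=\psi+\bar Q\xi$. Here $\psi$ depends on the block's noise and, continuously, on $(x/s_j,1/s_j)$. This pair lies in the compact set $\{|a|\le1\}\times[0,1]$.

By bounded convergence, $\mathbb E\langle M,\phi_j\rangle^2$ is continuous in this pair and in $M$. If it is zero, then for almost every noise the polynomial
$$\xi\mapsto(\psi+\bar Q\xi)^\top M(\psi+\bar Q\xi)$$
vanishes identically. Its quadratic part then forces $M=0$. Compactness gives $G_j\succeq cI$.

*(b)* Now $z^\top Mz$ is a polynomial of degree at most two in $v=\psi+\bar Q\xi$. If it vanishes almost surely, the same argument removes its quadratic part. Its linear part $a^\top v$ then satisfies $\bar Q^\top a=0$ almost surely, so $a=0$ by the claim applied to $aa^\top$. The constant part then vanishes too. By compactness, $G_j\succeq c_\rho I$ whenever block $j$ starts with $|x|\le\rho$.

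Unrolling (1) and reversing time shows that every $|x_t|$ is stochastically dominated by
$$2\sum_{s\ge1}\|A_1\cdots A_{s-1}\|\,\|\Theta_s\|.$$
Furstenberg and Kesten (1960) show that $s^{-1}\log\|A_1\cdots A_s\|\to\gamma$ almost surely when $\mathbb E\log^+\|A\|<\infty$. Since $\gamma<0$ and $\|\Theta_s\|$ grows subexponentially, the series converges almost surely.

Choose $\rho$ with $\sup_t\mathbb P(|x_t|>\rho)\le\delta/2$. By Markov's inequality, with probability $1-\delta$ at least half the blocks start with $|x|\le\rho$. ∎

### A.4 Proof of Proposition 1

Let $\mathcal F_t$ be the history through $(x_t,u_t)$, and let $I_t$ indicate a probe. Since $|z_{t-1}|\ge1$, (6) shows that the conditional density of $x_t$ varies by at most a constant factor on the unit ball. Given $\mathcal F_{t-1}$ and $I_t=1$, the pair $(x_t,u_t)$ therefore has density at least $c$ on the product of the unit balls. Hence
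$$G_t:=\mathbb E[\phi_t\phi_t^\top\mid\mathcal F_{t-1},I_t=1]\succeq\kappa I$$
for a constant $\kappa>0$.

Apply Lemma 1 to $\phi_t\phi_t^\top-G_t$, and to $\eta_t\phi_t^\top$ with the filtration shifted by one. Use the parameter $J'=\max\{J,J_\delta\}$, where $J_\delta$ is a large constant. With probability $1-\delta$, both sums are always at most $\epsilon\max\{J',N_t\}$, where $\epsilon=C_\delta/\sqrt{J'}\le\kappa/2$.

If $N_t\ge J'$, then (7) bounds the error by $2(\epsilon N_t+|W|)/(\kappa N_t)\le C_\delta/\sqrt{J'}$. If $J\le N_t<J'$, then $J<J'=J_\delta$, and the error is at most $\epsilon J'+|W|\le C_\delta/\sqrt{1+J}$. ∎

### A.5 Proof of Proposition 2

**Existence and (a).** Let $h\ge0$ be continuous on the sphere with average one, and extend it $p$-homogeneously. By (6) and polar coordinates,
$$c|v|^p\le\mathbb Eh(Y_v)\le C|v|^p.\tag{8}$$
For the same reason, $\mathbb Eh(Y_v)$ is Lipschitz in the model and in $v$ on $|v|=1$. These constants are uniform over $h$, over bounded ranges of $p$, and over nearby models.

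For unit $x$, comparison with $u=0$ shows that $\mathcal Th(x):=\min_u\mathbb Eh(Y_{(x,u)})$ is attained where $|(x,u)|^p\le C$. Thus $\mathcal Th$ lies in $[c,C]$ on the sphere, is Lipschitz uniformly in $h$, and depends continuously on $h$ in the supremum norm.

Normalize $\mathcal Th$ to have average one. This gives a continuous map of a closed convex set into a compact subset of itself. Schauder's theorem yields $h_p$ and $\lambda_p$. Choose a measurable minimizer on the sphere and extend it homogeneously to obtain $K_p$. This proves (a).

**Comparison.** Suppose $h$ is continuous, positive and $p$-homogeneous, with $\mathcal Th\le\mu h$. Evaluating (3) at a maximizer of $h_p/h$ gives $\lambda_p\le\mu$. In particular, $\lambda_p$ is unique.

Evaluating (3) at a minimizer of $h_p$ on the sphere gives
$$\lambda_p\ge\inf_{|v|\ge1}\mathbb E|Y_v|^p\ge c\,2^p,$$
with $c$ independent of $p$. This determines $\bar p$.

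**(b)** Changing the model changes $\mathbb Eh(Y_v)$ by at most $C|v|^p|\vartheta'-\vartheta''|$. For $v=(x,K(x))$, we have $|v|^p\le Ch(x)$. This gives the displayed inequality, and comparison gives the Lipschitz claim.

**(c)** In the system with $w_t=0$, dynamic programming gives $\min\mathbb Eh_p(x_t)=\lambda_p^th_p(x_0)$. Therefore $\alpha=\sup\{p:\lambda_p<1\}$.

Comparison with $|x|^{q-p}h_p(x)$, using the feedback $K_p$, gives $\lambda_q\le\lambda_p+C|q-p|$ locally uniformly in $p,q>0$. Thus $\lambda_p$ is continuous in $p$. It follows that $\lambda_p\ge1$ for $p\ge\alpha$, and that $\lambda_\alpha=1$ if $\alpha>0$.

Finally, take $X=h_\alpha(Y_{(x,K_\alpha(x))})/h_\alpha(x)$. It has mean one, and $\mathbb P(X\le\frac12)\ge c$ by (6). Apply (5) with exponent $p/\alpha$, and compare with $h_\alpha^{p/\alpha}$. This gives $\lambda_p\le1-c(\alpha-p)$ on $[\alpha/2,\alpha]$. ∎

## B PROOF OF PROPOSITION 3

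Write $D=D(S)$. We show that the hitting time $\tau$ of the unit ball satisfies $\mathbb E_x\min\{\tau,S\}\le\bar m(x)$.

This suffices. After one step from the unit ball, it bounds the conditional mean of each later gap between visits, truncated at $S$, by $g$. Markov's inequality for the sum of the truncated times then gives the proposition.

**Step 1 (Returning from large states).** Let $\rho$ be the first time that $V(x_t)<v_0$. We claim that, for any inputs bounded by $U$,
$$\mathbb E_x\min\{\rho,S\}\le CD\log(2+|x|/U).\tag{9}$$
We may assume $V(x)\ge v_0$. For $\gamma>0$, the claim is trivial. For $\gamma<0$, Lemma 2 gives $\mathbb E[V(x')^+]\le V(x)+\gamma/2$ before time $\rho$, and optional stopping gives (9).

For $\gamma=0$, define
$$\psi(v)=S(1-e^{-v/\sqrt S})+\sqrt S(1-e^{-v/2})\quad(v\ge0),\qquad\psi(v)=\tfrac32\sqrt S\,v\quad(v<0).$$
This function is concave, with $0<\psi'\le\frac32\sqrt S$. Apply Taylor's formula and keep the remainder only on $\{\Delta\ge1\}$. For $V\ge v_0$, Lemma 2 gives
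$$\begin{aligned}\mathbb E[\psi(V(x'))^+]&\le\psi(V)+C\sqrt Se^{-V}-ce^{-V/\sqrt S}-c\sqrt Se^{-V/2}\\&\le\psi(V)-ce^{-V/\sqrt S}.\end{aligned}$$
Stop when $V$ leaves $[v_0,\sqrt S]$. The mean stopping time is at most $C\psi(V(x))$. The probability of leaving above $\sqrt S$ is at most $C\psi(V(x))/S$. Since $\psi(v)\le\frac32\sqrt S\,v$, this proves (9).

**Step 2 (Part (a)).** Take $U=U_0$. Let $M\le S$ be the supremum of $\mathbb E_x\min\{\tau,S\}$ over $|x|\le RU$ and all allowed policies. By (9), the truncated mean from any $x$ is at most $M+CD\log(2+|x|)$.

From $|x|\le RU$, the next state is in the unit ball with probability at least $c$. Hence $M\le1+(1-c)M+CD$, which gives $M\le CD$.

**Step 3 (The controlled region).** We turn to (b). There is a constant $a>0$ such that $\pi(K)$ plays $K(x)$ whenever $1<|x|\le aU$. At such states, Lemma 3 gives $\mathbb Eh(x')\le h(x)+C|x|^{p-1}$.

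Put $F=h+h^\beta$. Since $\beta p>p-1$, Lemma 3 provides a constant $R_0\ge1$ such that
$$\mathbb Eh(x')^\beta\le(1-c)h(x)^\beta,\qquad\mathbb EF(x')\le F(x)\qquad\text{for }R_0<|x|\le aU.\tag{10}$$
The first inequality bounds the mean exit time from this region by $C\log(2+|x|)$.

Let $m_0(x)$ be the mean hitting time of $\{|x|\le R_0\}$, truncated at $S$. Put $M_0=\sup_{|x|\le RU}m_0(x)$. By (9),
$$m_0(x)\le M_0+CD\log(2+|x|/U).\tag{11}$$
For $|x|>aU$, the right side is at most $C(M_0+D)F(x)/U^p$. For $|x|\le R_0$, we have $m_0(x)=0$. Optional stopping in (10) therefore gives, for all $x$,
$$m_0(x)\le C\log(2+|x|)+C_1(M_0+D)(|x|/U)^p.\tag{12}$$

**Step 4 (Joining the regions).** Choose a constant $b\in(0,1]$ with $C_1b^{\alpha/2}\le\frac12$. From $|x|\le RU$, the event $|x'|\le bU$ has probability at least $c$. Use (12) on this event and (11) on its complement to obtain
$$M_0\le(1-c/2)M_0+C(D+\log U).$$
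Hence $M_0\le C(D+\log U)$.

Finally, let $M_1=\sup_{|x|\le R_0}\mathbb E_x\min\{\tau,S\}$. From $|x|\le R_0$, the vector $z$ is bounded, so the next state is in the unit ball with probability at least $c$. Thus
$$M_1\le1+\sup_{|x|\le R_0}\mathbb E\,m_0(x')+(1-c)M_1.$$
By (12), $M_1\le C+C(D+\log U)U^{-p}$. The inequality $\mathbb E_x\min\{\tau,S\}\le m_0(x)+M_1$ now proves (b). ∎

## C PROOF OF THE LOWER BOUND

We may assume $p\le\bar p$, since the bound (13) below only weakens as $p$ grows. All expectations refer to the unperturbed system.

**Step 1 (Change of measure).** The two systems have the same conditional covariances, and their conditional means differ by $\Xi u_t$. The chain rule gives
$$\mathrm{KL}\le\frac{|\Xi|^2}{2\sigma^2}\,\mathcal I,\qquad\mathcal I:=\mathbb E\sum_{t<T}\min\{1,U^2/|x_t|^2\}.$$
We will show that
$$\mathcal I\le CN_p.\tag{13}$$
For small $c$, Pinsker's inequality then bounds the total variation distance by $1/3$. The two targets are at least $|\Xi|$ apart, so the two error probabilities sum to at least $2/3$.

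Always $\mathcal I\le T$, which settles $\gamma<0$. Assume from now on that $\gamma\ge0$.

**Step 2 (Time spent at large states).** Write $V_t=V(x_t)$, and extend the policy by $u_T=0$. We claim that
$$\mathcal O:=\mathbb E\sum_{t\le T}\mathbf 1\{V_t\ge v_0\}e^{-V_t/2}\le C\ell(T).\tag{14}$$

Suppose $\gamma>0$. For a small constant $\kappa\in(0,\frac14]$ and $V\ge v_0$, Lemma 2 gives
$$\mathbb Ee^{-\kappa\Delta}\le1-\kappa\gamma/2+C\kappa^2\le1-c.\tag{15}$$
So $\min\{e^{-\kappa V_t},e^{-\kappa v_0}\}$ is a supermartingale with values in $[0,1]$. Its expected decrease is at least $ce^{-V_t/2}$ when $V_t\ge v_0$. This proves (14).

Suppose $\gamma=0$. Let $f$ be the convex function that vanishes below $v_0$ and has $f'(v)=1-e^{-(v-v_0)/2}$ above it. For $V\ge v_0$, Taylor's formula and Lemma 2 give
$$\mathbb Ef(V(x'))\ge f(V)-Ce^{-V}+ce^{-V/2}\ge f(V)+\tfrac c2e^{-V/2}.$$
For $V<v_0$, we have $\mathbb Ef(V(x'))\ge0=f(V)$. Summing over time gives $\mathcal O\le C\,\mathbb E[V_{T+1}^+]$.

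The expected increase of $(V_t^+)^2$ in one round is at most $C$. For $V_t\ge v_0$, this follows from Lemma 2. For $V_t<v_0$, it follows from $|z_t|\le CU$. Hence $\mathbb E[V_{T+1}^+]\le C\sqrt T$, which proves (14).

**Step 3 (Growth under every input).** Let $h=h_p$ and $\zeta(s)=s-s^\beta$. The function $\zeta$ is increasing and 1-Lipschitz on $[1,\infty)$. Since $\lambda_p\ge1$, Lemma 3 gives $\mu\ge h(x)(1-C/|x|)$ for every input and all large $|x|$. If $h(x)$ is at least a large constant $s_0$, then
$$\mathbb E\zeta(h(x'))\ge\zeta(\mu)+c\mu^\beta\ge\zeta(h(x))-C|x|^{p-1}+c|x|^{\beta p}\ge\zeta(h(x))+1.$$

Put $H_0=(\zeta(h)-\zeta(s_0))^+$. If $h(x)<s_0$, then $H_0(x)=0$, while $\mathbb EH_0(x')\ge c$ by (6) and $|z|\ge1$. A constant multiple $H$ of $H_0$ therefore satisfies
$$0\le H(x)\le C|x|^p,\qquad\mathbb EH(x')\ge H(x)+1\quad\text{for all }x,u.\tag{16}$$

**Step 4 (Time spent at small states).** Let $\Lambda\ge2$, and suppose $|x|\le\Lambda RU$. Then $r=RU/|z|\ge1/(2\Lambda)$. By (6), with constants independent of $\Lambda$,
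$$\mathbb E[H(x');\,|x'|>\Lambda RU]\le C|z|^pe^{-c\Lambda^2r^2},\qquad\mathbb P(RU\le|x'|\le2RU)\ge cr^ne^{-Cr^2}.$$
Fix a sufficiently large $\Lambda$. The first quantity is then at most $CU^p$ times the second.

Put $\bar H(x)=H(x)\mathbf 1\{|x|\le\Lambda RU\}$. By (16), for every $x$ and every $|u|\le U$,
$$\mathbb E\bar H(x')-\bar H(x)\ge\mathbf 1\{|x|\le\Lambda RU\}-CU^p\,\mathbb P(RU\le|x'|\le2RU).$$
Sum over time and use $\bar H\le CU^p$ to obtain
$$\mathbb E\,\#\{t<T:|x_t|\le\Lambda RU\}\le CU^p(1+\mathcal O).$$
At all other rounds, $V_t\ge v_0$ and $U^2/|x_t|^2\le Ce^{-V_t/2}$. Together with (14), this gives $\mathcal I\le C\ell(T)U^p$, and (13) follows.

**Step 5 (Inputs chosen in advance).** Let $\gamma>0$ and $t\ge1$. Condition on the inputs and on $\Theta_1,\dots,\Theta_{t-1}$. Then $x_t$ equals $\Phi_tx_1$ plus a fixed vector, where $\Phi_t=A_{t-1}\cdots A_1$.

The vector $x_1$ is Gaussian with covariance at least $\sigma^2I$. Some one-dimensional projection of $x_t$ thus has density at most $C/\|\Phi_t\|$. Consequently,
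$$\mathbb E\min\{1,U^2/|x_t|^2\}\le\mathbb E\min\{1,CU/\|\Phi_t\|\}\le CU^\kappa\,\mathbb E\|\Phi_t\|^{-\kappa}.$$
For the unforced chain $x\mapsto Ax$, inequality (15) holds at every nonzero state. Hence $\mathbb E\|\Phi_t\|^{-\kappa}\le C(1-c)^t$, and
$$\mathcal I\le1+\sum_{t\ge1}\min\{1,CU^\kappa(1-c)^t\}\le C(1+\log U).$$
Step 1 now gives the last claim of Theorem 3. ∎
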